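# The positive real condition is sharp for wavelet Kalman filtering of time-varying STARMA models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Morettin and Chiann (2023) fit time-varying spatio-temporal ARMA (tvSTARMA) models by a Kalman filter for the wavelet coefficients, with past residuals in place of the innovations. They left its asymptotic behaviour open. We show that it is governed by the positive real condition $\operatorname{Re}(1-\theta)^{-1}>1/2$ on the moving average polynomial $1-\theta$. With constant coefficients, local convergence needs only $\operatorname{Re}(1-\theta)^{-1}>0$. With Shannon wavelets, the constant $1/2$ is the exact threshold. When the condition holds, the filter attains the nonparametric rate up to a logarithm. When it is strictly violated, there are stable, identifiable models with the given moving average part in which the running estimates are not uniformly consistent and the fitted values converge at no polynomial rate. The running estimates can also fail with Mexican hat wavelets. Two filters in series restore the rate without the condition.

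## 1 Introduction

The STARMA models of Pfeifer and Deutsch (1980) describe series recorded at several locations through a few temporal and spatial lags. Local stationarity (Dahlhaus (1997)) allows the coefficients to drift. For autoregressions, a wavelet expansion of the coefficients reduces estimation to linear regression; see Dahlhaus et al. (1999) and Sato et al. (2007). Moving average terms are harder, because their regressors are unobserved. Recent approaches include a Bayesian sampler for time-varying ARMA models (Fagerberg et al. (2026)) and off-line estimators for stationary VARMA models (Paulin and Elvira (2026)).

Chen et al. (2023) proposed a single pass of a Kalman filter whose own residuals serve as the missing regressors. They used Mexican hat wavelets, suggested Shannon wavelets among the alternatives, and listed the asymptotic theory as an open problem.

With one constant basis function, their recursion is extended least squares. For a scalar moving average polynomial $1-\theta(z)$, that algorithm converges if
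$$\operatorname{Re}\frac1{1-\theta(e^{i\omega})}>\frac12\quad\text{for all }\omega; \tag{1}$$
see Ljung (1977), Solo (1979) and Lai and Wei (1986). Some condition is needed (Ljung et al. (1975)). However, the true parameter is already a stable equilibrium of the mean dynamics when (1) holds with $0$ in place of $1/2$ (Stoica et al. (1982), Ljung and Söderström (1983)). In the classical theory, the constant $1/2$ thus plays no part in local convergence.

We prove that it becomes necessary when the coefficients are expanded in Shannon wavelets. The result concerns the nonlinear stochastic recursion itself. In particular, the wavelet filter fails on some stationary ARMA processes for which the classical algorithm is locally stable. To our knowledge, this necessity is new. The sufficiency proof adapts the classical energy argument.

Section 2 collects background, and Section 3 describes the model and the filter. The results are stated in Section 4 and illustrated in Section 5. Section 6 discusses their limits. Proofs are in the Appendix.

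## 2 Background

### 2.1 The positive real condition

For a complex matrix $\Theta$ and $G=(I-\Theta)^{-1}$,
$$(I-\Theta)^*(G+G^*-I)(I-\Theta)=I-\Theta^*\Theta .$$
So the Hermitian part of $G$ exceeds $I/2$ exactly when $\|\Theta\|<1$. This is the matrix form of (1).

### 2.2 Wavelets

Let $\psi=(\psi_1,\dots,\psi_K)'$ be linearly independent functions on $[0,1]$, and let $V$ be the space of $\mathbb R^d$-valued combinations of them. For $h\in V$, $\|h\|$ is the Euclidean norm of its coefficients. For any curve we write $h[t]=h(t/T)$. Two families with $K=2^J$ are used.

* The *periodized Shannon wavelets* form an orthonormal basis of a space that lies between the trigonometric polynomials of degree $K/2-1$ and those of degree $K/2$.
* The *Mexican hat family* consists of $2^{j/2}\psi_0(2^ju-k)$ for $0\le j<J$ and $0\le k<2^j$, where $\psi_0(u)\propto(1-u^2)e^{-u^2/2}$. We add the constant function in place of a scaling function.

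## 3 Wavelet filter for the time-varying STARMA model

### 3.1 The model

Let $\epsilon_1,\dots,\epsilon_T$ be independent $N_n(0,\Sigma)$ vectors, with $\Sigma$ nonsingular, and set $Z_t=\epsilon_t=0$ for $t\le0$. The model is
$$Z_t=\sum_{s=1}^p\sum_{l=0}^{\lambda_s}\phi_{sl}[t]W^{(l)}Z_{t-s}-\sum_{s=1}^q\sum_{l=0}^{m_s}\theta_{sl}[t]W^{(l)}\epsilon_{t-s}+\epsilon_t=x_tf[t]+\epsilon_t. \tag{2}$$
Here $W^{(0)}=I$, and the other weight matrices are arbitrary. The vector $f$ collects the $d$ coefficient curves, and $x_t$ is the $n\times d$ matrix with columns $W^{(l)}Z_{t-s}$ and $-W^{(l)}\epsilon_{t-s}$. Put
$$\Phi(u,z)=\sum_{s,l}\phi_{sl}(u)W^{(l)}z^s,\qquad \Theta(u,z)=\sum_{s,l}\theta_{sl}(u)W^{(l)}z^s,\qquad \rho=\max_{u,\omega}\|\Theta(u,e^{i\omega})\|.$$
Let $E_u$ be expectation in the stationary model with coefficients frozen at $u$, and let $B$ be the backshift operator. Define
$$R(u)=E_u[x_t'x_t],\qquad M(u)=R(u)^{-1}E_u\big[x_t'\{I-\Theta(u,B)\}^{-1}x_t\big].$$

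### 3.2 Estimation

Let $\hat x_t$ be $x_t$ with the residuals $\hat\epsilon_{t-s}$ in place of $\epsilon_{t-s}$, and let $y_t=\hat x_t\otimes\psi[t]'$. Starting from $\hat c_0=0$, $P_0=I$ and zero presample residuals, the filter is
$$P_t^{-1}=P_{t-1}^{-1}+y_t'y_t,\qquad \hat c_t=\hat c_{t-1}+P_ty_t'(Z_t-y_t\hat c_{t-1}),\qquad \hat\epsilon_t=Z_t-y_t\hat c_t. \tag{3}$$
This is the recursion of Chen et al. (2023) with the working covariance held at $I$. Any other fixed choice reduces to it by a change of coordinates. Their *adaptive version* weights observation $t$ by $\hat\Sigma_{t-1}^{-1}$, where $\hat\Sigma_t$ is the running average of a positive definite starting matrix and the matrices $\hat\epsilon_\tau\hat\epsilon_\tau'$, $\tau\le t$.

Let $\hat f_t\in V$ have coefficients $\hat c_t$. We study
$$g_t=\hat f_t[t]-f[t],\qquad e_t=\hat\epsilon_t-\epsilon_t=x_tf[t]-y_t\hat c_t .$$
These are the errors of the running estimate and of the fitted value. Limits are taken as $T\to\infty$ with the model fixed. The assumptions are:

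* **A.1** $f$ is continuous, and $I-\Phi(u,z)$ and $I-\Theta(u,z)$ are nonsingular for all $u$ and $|z|\le1$.
* **A.2** $R(u)$ is nonsingular for all $u$.
* **A.3** For every $D\ge0$, $\sup|h^{(D)}|\le C_DK^{D+1/2}\|h\|$ for all $h\in V$.

Shannon wavelets satisfy A.3, as does every fixed smooth family.

## 4 Convergence and divergence of the filter

### 4.1 Convergence

**Proposition 1.** Let $f^\circ\in V$.

(i) Let $n$, $T$ and the basis be arbitrary. Suppose that the operator $(\Theta^\circ e)_t=\sum_{s,l}\theta^\circ_{sl}[t]W^{(l)}e_{t-s}$ has norm $\rho_\circ<1$ on $(\mathbb R^n)^T$. Put $A=\max_l\|W^{(l)}\|^2\max_t|\psi[t]|^2/K$. Then
$$(1-\rho_\circ)\sum_tE|e_t|^2\le\|f^\circ\|^2+\frac{\sum_tE|x_t(f-f^\circ)[t]|^2}{1-\rho_\circ}+2\|\Sigma\|dK\log\Big(1+A\sum_tE|Z_t|^2\Big).$$

(ii) Assume A.1, A.3, $\rho<1$, $\|f^\circ\|=O(1)$ and $\sup|f-f^\circ|\to0$. Put $Q_T=K\log T+T\sup|f-f^\circ|^2$. Then $\sum_tE|e_t|^2=O(Q_T)$. If also A.2 holds and $T^cQ_T\le L\le T^{1-c}/K$ for some $c>0$, then
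$$\sum_t|(\hat f_T-f)[t]|^2=O_p(Q_T),\qquad \max_{L\le t\le T}|g_t|\xrightarrow{P}0.$$

**Proof.** Given in Appendix A.2.

### 4.2 Divergence

Call $u_0$ *unstable* if $R(u_0)$ is nonsingular and $M(u_0)$ has an eigenvalue $\nu\ne0$ with $\operatorname{Re}\nu<1/2$.

**Proposition 2.** Assume A.1, and use Shannon wavelets with $T^{2\eta}\le K\le T^{1-2\eta}$ for some $\eta>0$. Let $u_0\in(0,1)$ be unstable.

(i) There are $\delta>0$ and a neighbourhood $\mathcal U$ of $u_0$ such that
$$P\Big(\max_{t\in\mathcal I}|g_t|\le\delta\Big)\to0,$$
uniformly over intervals $\mathcal I\subset T\mathcal U$ of length $T^{1+\eta}/K$.

(ii) For every $c>0$, $P\big(T^{-1}\sum_t|e_t|^2\le T^{-c}\big)\to0$.

Part (ii) also holds for the adaptive version, with $M$ computed in coordinates in which $\Sigma=I$.

The intervals in (i) have length $o(T)$, so the failure recurs throughout $\mathcal U$. The next result treats a fixed resolution.

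**Proposition 3.** Assume A.1, and let $R(0)$ be nonsingular. Use a fixed real analytic basis with $K\ge2$. Let $\kappa_1<\dots<\kappa_K$ be the orders of vanishing at $0$ of the nonzero functions in its span. Suppose that, for an eigenvalue $\nu$ of $M(0)$, the equation
$$\nu+(1-\nu)\prod_{i=1}^K\frac{\zeta-\kappa_i}{\zeta+\kappa_i+1}=0 \tag{4}$$
has a root with $\operatorname{Re}\zeta>\kappa_K$. Then, for some $\delta>0$,
$$P\Big(\max_{\sqrt T\le t\le T}|g_t|\le\delta\Big)\to0 .$$
If $0$ is unstable, such a root exists for the Mexican hat family at every sufficiently large $J$.

**Proof.** Propositions 2 and 3 are proved in Appendices A.3 and A.4.

By contrast, if $\rho<1$, A.2 holds and $f$ lies in the fixed span, Proposition 1 shows that this maximum tends to zero in probability.

### 4.3 The threshold

In this subsection the curves are periodic and Hölder of order $\alpha>1/2$. We use Shannon wavelets with $K\asymp(T/\log T)^{1/(2\alpha+1)}$ and put $r_T=(\log T/T)^{2\alpha/(2\alpha+1)}$. The desired behaviour is that, for each $u_1>0$,
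$$\frac1T\sum_t|e_t|^2+\frac1T\sum_t|(\hat f_T-f)[t]|^2=O_p(r_T),\qquad \max_{t\ge u_1T}|g_t|\xrightarrow{P}0. \tag{5}$$

**Theorem 1.** Fix invertible moving average curves.

(i) If $\rho<1$, then (5) holds for all autoregressive curves for which A.1 and A.2 are satisfied.

(ii) Let $\rho>1$. Suppose that all $m_s\le1$, that $W^{(1)}$ is symmetric and not a multiple of $I$, and that $\Sigma$ is a multiple of $I$. Then there are constant autoregressive coefficients, with $p=2$ and $\lambda_1=\lambda_2=1$, for which A.1 and A.2 hold and some $u_0\in(0,1)$ is unstable. Hence the conclusions of Proposition 2 hold, and both statements in (5) fail.

**Proof.** Given in Appendix A.5.

The obstruction can be removed by overparametrization, an idea of Shah and Franklin (1982). First run (3) with temporal orders $p+r$ and $q+r$, taking as weights all products of at most $r+1$ of the $W^{(l)}$. Alongside it, run (3) with the original orders, building $\hat x_t$ from the residuals of the first filter. The procedure is still a single pass.

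**Proposition 4.** Under A.1 and A.2, for every sufficiently large fixed $r$, the second filter satisfies (5), whatever the value of $\rho$.

**Proof.** Given in Appendix A.6.

## 5 An example

Take $n=1$ and
$$Z_t=0.9Z_{t-1}+\epsilon_t+\epsilon_{t-1}+0.5\epsilon_{t-2}.$$
The model is stable, invertible and identifiable. Moreover,
$$\operatorname{Re}\{1-\theta(e^{i\omega})\}=\cos^2\omega+\cos\omega+\tfrac12\ge\tfrac14,$$
so classical extended least squares is locally stable at the truth.

The regressors span the transfer functions $zF(z)$, where $F(z)(1-0.9z)$ is any polynomial of degree at most two. The inner product with $z/(1-0.9z)$ is the functional $F\mapsto F(0.9)$. This functional is therefore a left eigenvector of $M$, with eigenvalue
$$\nu=\frac1{1-\theta(0.9)}=\frac1{2.305}\in\Big(0,\frac12\Big).$$
Every $u$ is unstable, and Propositions 2 and 3 apply, although the true curves lie in $V$.

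For a first order moving average with symmetric weights, invertibility is equivalent to $\rho<1$. Such models cannot display the phenomenon.

## 6 Further comments

The proofs identify the mechanism. The Shannon filter responds on the time scale $T/(K\log T)$. On that scale its residual transfer function tends to $e^{-1/\zeta}$, and feeding residuals back gives the characteristic equation
$$\nu+(1-\nu)e^{-1/\zeta}=0. \tag{6}$$
The roots $\zeta=1/\log(1-1/\nu)$ have positive real part exactly when $\operatorname{Re}\nu<1/2$. The number $1/2$ is also the guaranteed gain margin of linear quadratic designs (Safonov and Athans (1977)). The wavelet filter has no margin beyond that guarantee.

Several questions remain open. The divergence results concern the running estimates and the fitted values; we give no lower bound for the retrospective curve $\hat f_T$. We do not treat $\rho=1$, limit distributions, or convergence of the adaptive version. Compactly supported wavelets may have a different threshold.

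## A Appendix

### A.1 Preliminaries

Throughout, $C$ denotes a constant, and rounding of interval lengths is ignored. The symbols $\Phi$ and $\Theta$ also denote the time-varying lag operators in (2).

Under A.1 there is $\varrho_0<1$ such that, for large $T$, the lag-$i$ coefficients of $(I-\Phi)^{-1}$ and $(I-\Theta)^{-1}$ are $O(\varrho_0^i)$. Indeed, by compactness a fixed power of every frozen companion matrix is a strict contraction, and then so is every product of that many nearby matrices. The same bound holds for coefficients within $o(1)$ of the true ones. At each fixed lag, the coefficients approach their frozen values uniformly.

Define
$$\|h\|_t^2=\sum_{\tau\le t}|\hat x_\tau h[\tau]|^2+\|h\|^2,\qquad k_t(\tau,\tau')=(I_d\otimes\psi[\tau]')P_t(I_d\otimes\psi[\tau']).$$
Then $k_t$ is the reproducing kernel of $(V,\|\cdot\|_t)$, and it is known at time $t-1$.

The curve $\hat f_t$ minimizes $F_t(h)=\sum_{\tau\le t}|Z_\tau-\hat x_\tau h[\tau]|^2+\|h\|^2$. Since $\min F_t\ge\min F_{t-1}+|\hat\epsilon_t|^2$,
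$$\sum_{\tau\le t}|\hat\epsilon_\tau|^2+\|\hat f_t-h\|_t^2\le F_t(h),\qquad h\in V. \tag{7}$$
Taking $h=0$ bounds both $\sum_{\tau\le t}|\hat\epsilon_\tau|^2$ and $\|\hat f_t\|^2$ by $\sum_{\tau\le t}|Z_\tau|^2$.

With $H_t=\hat x_tk_t(t,t)\hat x_t'$, recursion (3) gives
$$\begin{aligned}\hat\epsilon_t&=(I-H_t)(Z_t-\hat x_t\hat f_{t-1}[t]),\\ (\hat f_t-\hat f_{t-1})[\tau]&=k_{t-1}(\tau,t)\hat x_t'\hat\epsilon_t=k_t(\tau,t)\hat x_t'(I-H_t)^{-1}\hat\epsilon_t .\end{aligned} \tag{8}$$
The model gives
$$w_t:=Z_t-\hat x_tf[t]=\epsilon_t+(\Theta e)_t,\qquad e_t=(\Theta e)_t-\hat x_tg_t. \tag{9}$$

Fix $\varrho\in(\varrho_0,1)$ and put $X_t=\sum_{i\ge0}\varrho^i(1+|\epsilon_{t-i}|)$. Then $|Z_t|+|x_t|\le CX_t$ and $\sum_i\varrho_0^iX_{t-i}\le CX_t$.

Given $\eta>0$, a *block* is an interval of length $T^{\eta/2}$. Call an innovation path *typical* if:

* $\max_tX_t\le\log T$;
* the average of $X_t^4$ over every block is at most $C$;
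* on every block, the sample second moments of $(Z_t,\epsilon_t)$ at all lags up to $\log^2T$ are within a deterministic $o(1)$ of their frozen values.

These conditions hold with probability tending to one. The first is a Gaussian tail bound. For the others, note that $X_t^4\le C\sum_i\varrho^i(1+|\epsilon_{t-i}|^4)$. The averages to be controlled are then Gaussian polynomials of degree at most four with variance $O(T^{-\eta/2})$, so hypercontractivity and a union bound apply.

**Lemma 1.** Assume A.3 and a typical path. Let $\mathcal B$ be an interval of length $L\in[T^\eta,T^{1-\eta/2}/K]$ on which $R[t]^{-1}$ is bounded and $\sum_{\mathcal B}|\hat x_t-x_t|^2=o(L)$. Then, uniformly over $h\in V$ and over $\tau$ within distance $L$ of $\mathcal B$,
$$\sum_{\mathcal B}|\hat x_th[t]|^2=(1+o(1))\sum_{\mathcal B}h[t]'R[t]h[t]+O(T^{-9})\|h\|^2,$$
$$|h[\tau]|^2\le\frac CL\sum_{\mathcal B}|\hat x_th[t]|^2+O(T^{-9})\|h\|^2 .$$

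**Proof.** By A.3, on the enlarged interval $h$ is within $T^{-20}\|h\|$ of a Taylor polynomial $\bar h$ of fixed degree. For such polynomials, $\max|\bar h|^2\le CL^{-1}\sum_{\mathcal B}|\bar h[t]|^2$, and the oscillation on a block is $o(\max|\bar h|)$. Block averaging gives the first formula for $x_t$ and $\bar h$. Also $\sum_{\mathcal B}|(\hat x_t-x_t)\bar h[t]|^2=o(L)\max|\bar h|^2$. Both claims follow. ∎

### A.2 Proof of Proposition 1

The vector $r_t=(\Theta^\circ e)_t+x_t(f-f^\circ)[t]$ is predictable, and $Z_t-\hat x_tf^\circ[t]=\epsilon_t+r_t$. By (7),
$$\|\hat f_t-f^\circ\|_t^2+\sum_{\tau\le t}|e_\tau|^2\le\|f^\circ\|^2+\sum_{\tau\le t}|r_\tau|^2+2\sum_{\tau\le t}\epsilon_\tau'(r_\tau-e_\tau). \tag{10}$$
Since $\Theta^\circ$ is causal,
$$\sum_{\tau\le t}|r_\tau|^2\le\rho_\circ\sum_{\tau\le t}|e_\tau|^2+\frac1{1-\rho_\circ}\sum_{\tau\le t}|x_\tau(f-f^\circ)[\tau]|^2 .$$

By (8), $e_\tau+H_\tau\epsilon_\tau$ is predictable. All terms are integrable by (7). Hence, at any stopping time $t\le T$, the last term of (10) has expectation at most $2\|\Sigma\|\sum_\tau E\operatorname{tr}H_\tau$. Next,
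$$\sum_\tau\operatorname{tr}H_\tau\le-\sum_\tau\log\det(I-H_\tau)=\log\det P_T^{-1}\le dK\log\Big(1+A\sum_\tau|Z_\tau|^2\Big),$$
by the arithmetic-geometric mean inequality and (7). Jensen's inequality proves (i). The same bound holds for $E\|\hat f_t-f^\circ\|_t^2$ at every stopping time.

For (ii), freeze the coefficients on an interval of length $\sqrt T$. By Parseval's identity, the sum of $|(\Theta^\circ e)_t|^2$ over the interval is at most $(\rho+o(1))^2$ times the sum of $|e_t|^2$ over the interval extended $q$ steps to the left. Summing over all translates gives $\rho_\circ\le\rho+o(1)$.

Thus $\sum_tE|e_t|^2=O(Q_T)$. Stopping at a first passage time gives $\max_t\|\hat f_t-f^\circ\|_t^2=O_p(Q_T)$. Since $Q_T=o(L)$, Lemma 1 applies on all intervals of length $L$, with probability tending to one. It yields $\sum_t|h[t]|^2\le C\|h\|_T^2$, and $|h[t]|^2\le C\|h\|_t^2/L$ for $t\ge L$. Apply these bounds to $\hat f_T-f^\circ$ and $\hat f_t-f^\circ$. ∎

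### A.3 The gain of the filter

We treat Propositions 2 and 3 together. In each case there is a window $\mathcal I=(t_0,t_1]$ with $\mathcal I/T$ shrinking to $u_0$, a time $t_*\in\mathcal I$, and a clock $a_t=\sum_{t_*<\tau\le t}\ell_\tau$. Write $R=R(u_0)$, $M=M(u_0)$ and $\ell_*=\ell_{t_*}$.

* **Case S** (Shannon). Put $b=K/T$. The window has length $T^\eta/b$ and midpoint $t_*$, and $\ell_t=\ell=b\log T$.
* **Case F** (fixed basis). Here $u_0=0$, $\eta=1/4$ and $\ell_t=1/t$. For some $0<\upsilon<1/(2\kappa_K+1)$, put $t_*=T^{1-\upsilon}$, $t_0=t_*/\log T$ and $t_1=T/\log T$.

In both cases $\ell_t\le T^{-\eta}$ on $\mathcal I$. A tilde denotes the Laplace transform.

**Lemma 2.** Let $x_t$ and $X_t$ come from a typical path. Suppose that $\sum_{\tau\le t}|\hat x_\tau|^2\le Ct$ on $\mathcal I$, and that $|\hat x_t-x_t|=o(X_t)$ uniformly for $t_0+\log^3T<t\le t_1$. Then, uniformly for $t_*<\tau\le t\le t_1$ and for each fixed $\bar a$,
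$$|k_t(t,\tau)|\le C\ell_t,\qquad \sum_{\substack{t_*<s\le t\\ a_t-a_s\le\bar a}}\ell_s\Big|\frac{k_t(t,s)}{\ell_s}-\Gamma(a_t-a_s)R^{-1}\Big|^2\to0. \tag{11}$$
The function $\Gamma$ is bounded and Lipschitz on $[0,\infty)$, and
$$1-\tilde\Gamma(\zeta)=e^{-1/\zeta}\ \text{ in Case S},\qquad 1-\tilde\Gamma(\zeta)=\prod_i\frac{\zeta-\kappa_i}{\zeta+\kappa_i+1}\ \text{ in Case F}.$$

**Proof in Case S.** We solve a stationary problem and then compare reproducing kernels, following an idea of Lubinsky (2009).

*The stationary problem.* Let $b'\sim b$ and $\gamma\asymp T$. Let $\mathcal H(b',\gamma)$ consist of the square summable sequences with spectrum in $[-\pi b',\pi b']$, with squared norm
$$\sum_{\tau\le0}|H_\tau|^2+\gamma^{-1}\sum_{\tau\in\mathbb Z}|H_\tau|^2 .$$
Let $\Pi$ be the projection onto this band, and let $\mathbf 1_0$ be the unit impulse at $0$. Define $U_\tau=0$ for $\tau>0$ and
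$$\sum_{i\ge0}U_{-i}z^i=\exp\Big\{-\log(1+\gamma)\Big(b'+\sum_{i\ge1}\frac{\sin\pi b'i}{\pi i}z^i\Big)\Big\}. \tag{12}$$
On the unit circle, multiplying (12) by $1+\gamma1_{\rm band}$ gives $\exp\{\log(1+\gamma)\sum_{i\ge1}z^{-i}\sin(\pi b'i)/(\pi i)\}$. Hence $U+\gamma\Pi U=\mathbf 1_0$ on $\tau\le0$.

Put $k=\gamma\Pi U$. Then $k1_{\tau\le0}=\mathbf 1_0-U$, and so $\Pi(k1_{\tau\le0})+k/\gamma=\Pi\mathbf 1_0$. This says that $k$ represents evaluation at $0$ in $\mathcal H(b',\gamma)$. Its squared norm is $k_0=1-(1+\gamma)^{-b'}\sim\ell$.

At $z=e^{-\zeta\ell}$ with $\zeta>0$, the series inside the exponential in (12) equals
$$\frac1\pi\arctan\frac{z\sin\pi b'}{1-z\cos\pi b'}\sim\frac b{\zeta\ell}.$$
Therefore $\sum_{i\ge0}k_{-i}e^{-\zeta\ell i}\to1-e^{-1/\zeta}$. This is the transform of $\Gamma(a)=J_1(2\sqrt a)/\sqrt a$, where $J_1$ is the Bessel function. The function $\Gamma$ is bounded and Lipschitz, and $\int\Gamma^2=1$ by Plancherel's theorem.

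The step functions $a\mapsto k_{-\lfloor a/\ell\rfloor}/\ell$ have squared $L^2$ norm at most $k_0/\ell\to1$. They converge weakly to $\Gamma$, and hence strongly.

*The comparison.* For vector sequences use the pointwise norm $|H|_R^2=H'RH$. Let $S=|\mathcal I|/4$. Lemma 1 gives
$$\|h\|_t^2=(1+o(1))\Big(\sum_{t-S<\tau\le t}|h[\tau]|_R^2+\|h\|^2\Big)+\mathcal R(h),\qquad 0\le\mathcal R(h)\le T^3\max_{1\le\tau\le t-S}|h[\tau]|^2. \tag{13}$$
Choose a real Schwartz function $\chi_0$ with spectrum in $[-1,1]$ and $|\chi_0|\le\chi_0(0)=1$. Put $\chi_\tau=\chi_0(\tau bT^{-\eta/2})$. Then $\sum_{|\tau|\ge S}|\chi_\tau|$ decays faster than any power of $T$. Define
$$\mathcal H_+=\mathcal H\big(b+b/\log T,\ T\|R\|\big),\qquad \mathcal H_-=\mathcal H\big(b-b/\log T,\ T/\|R^{-1}\|\big).$$
Consider the maps
$$V\to\mathcal H_+:\ h\mapsto(\chi_\tau h[t+\tau])_\tau,\qquad \mathcal H_-\to V:\ H\mapsto\Big(\sum_{i\in\mathbb Z}(\chi H)_{\tau-t+iT}\Big)_\tau .$$
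They are well defined because $\chi$ has bandwidth $o(b/\log T)$. By (13) and the identity $\sum_{\tau=1}^T|h[\tau]|^2=T\|h\|^2$, both have norm at most $1+o(1)$. For the second map, $\mathcal R$ is negligible because $t+S\le T$. The first map preserves the value at $t$, and the second does so up to an error smaller than any power of $T$.

Fix a unit vector $v$. Put $h=k_t(\cdot,t)v$, $\Lambda=\|h\|_t^2=v'h[t]$ and $\Lambda_0=\ell v'R^{-1}v$. Since $\Lambda$ is the squared norm of an evaluation functional, the second map gives $\Lambda\ge(1-o(1))\Lambda_0$. The first map and the reproducing property in $\mathcal H_+$ give
$$0\le\big\|\chi\, h[t+\cdot]-kR^{-1}v\big\|_{\mathcal H_+}^2\le(1+o(1))\Lambda-2\Lambda+(1+o(1))\Lambda_0 .$$
So $\Lambda\sim\Lambda_0$, and this squared distance is $o(\ell)$. Since $\chi_\tau\to1$ uniformly for $|\tau|\le\bar a/\ell$, the second claim in (11) follows. The first follows from the Cauchy–Schwarz inequality and $k_t(\tau,\tau)\le k_\tau(\tau,\tau)=O(\ell)$.

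**Proof in Case F.** Choose a basis of the form $u^{\kappa_i}(1+O(u))$, and divide its $i$th member by $(t/T)^{\kappa_i}$. As functions of $v=\tau/t\in[0,1]$, these converge uniformly to $v^{\kappa_i}$.

In these coordinates, the penalty contributes $O((T/t)^{2\kappa_K})=o(t)$ to the Gram matrix of $\|\cdot\|_t$. The times up to $t_0+\log^3T$ contribute $O(t_0)=o(t)$. By Lemma 1,
$$t\,k_t(t,\tau)=k^0(\tau/t)R^{-1}+o(1)$$
uniformly, where $k^0$ represents evaluation at $1$ in the span of the $v^{\kappa_i}$ in $L^2(0,1)$. This proves (11) with $\Gamma(a)=e^{-a}k^0(e^{-a})$.

Finally, $1-\tilde\Gamma(\zeta)=1-\int_0^1v^\zeta k^0(v)\,dv$ is rational, with at most simple poles at the points $-\kappa_i-1$. It vanishes at each $\kappa_i$ and tends to $1$ at infinity. It is therefore the stated product. ∎

### A.4 Proofs of Propositions 2 and 3

We show that two slightly different innovation paths cannot both keep the filter near the truth. The idea is related to arguments for nonconvergence to unstable equilibria, as in Pemantle (1990).

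Let $\zeta_0$ be a root of (6) in Case S, and the given root of (4) in Case F. In both cases $\operatorname{Re}\zeta_0>0$ and $(1-\nu)\tilde\Gamma(\zeta_0)=1$. Choose $\sigma\in(0,\operatorname{Re}\zeta_0)$, with $\sigma>\kappa_K$ in Case F, such that
$$\det\{I-\tilde\Gamma(\zeta)(I-M)\}\ne0\quad\text{on }\operatorname{Re}\zeta=\sigma. \tag{14}$$
This is possible because the determinant is analytic and not identically zero. In Case F take $\upsilon>1/(2\sigma+1)$. Then, in both cases,
$$(1+a_{t_1})e^{-\sigma a_{t_1}}=o\big(\sqrt{\ell_*}/\log T\big). \tag{15}$$

Let $\xi\ne0$ satisfy $\xi'M=\nu\xi'$, and choose a real vector $v$ with $\xi'v\ne0$. Given a path $\epsilon$ with regressors $x_t$, define
$$\epsilon_t^\beta=\epsilon_t+\beta\,x_tv\,1\{0<a_t\le1\}.$$

For any path, let $D_{\tau,s}$ equal $k_s(\tau,s)\hat x_s'$ if this matrix has norm at most $\ell_s\log^2T$, and zero otherwise. Let $\mathcal E(\mathcal I,\delta)$ be the set of paths for which $\max_{\mathcal I}|g_t|\le\delta$ and
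$$\Big|\sum_{\tau<s\le t}D_{\tau,s}\epsilon_s\Big|\le T^{-\eta/3}(1+a_t-a_\tau)\quad\text{for all }t_*<\tau<t\le t_1. \tag{16}$$
The sums are martingales with conditionally Gaussian increments and total conditional variance at most $CT^{-\eta}(a_t-a_\tau)\log^4T$. So (16) has probability tending to one, uniformly in $\mathcal I$.

**Lemma 3.** Let $T\to\infty$, $\delta\to0$ and $\mathcal I/T\to u_0$ along any sequence. Let $\epsilon$ be typical, and let $\beta_1,\beta_2\in[0,\sqrt{\ell_*}]$ satisfy $|\beta_2-\beta_1|\ge\sqrt{\ell_*}/\log T$. Then, eventually, $\epsilon^{\beta_1}$ and $\epsilon^{\beta_2}$ do not both belong to $\mathcal E(\mathcal I,\delta)$.

**Proof.** Suppose that both do, along a subsequence. Superscripts $(1)$ and $(2)$ refer to the two paths, and $\Delta$ denotes the second minus the first. Unmarked $\epsilon$, $x$ and $X$ refer to the unperturbed path. All error terms are uniform in the time indices.

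*Step 1: bounds for each path.* We have $|\epsilon_t^{(i)}-\epsilon_t|+|x_t^{(i)}-x_t|=o(X_t)$. Equation (9) can be written as
$$e^{(i)}=\hat\Theta^{(i)}e^{(i)}-x^{(i)}g^{(i)},$$
where $\hat\Theta^{(i)}$ takes its coefficients from $\hat f_t^{(i)}[t]$. On $\mathcal I$ these are within $o(1)$ of the truth, so the recursion is exponentially stable. Its initial values are $O(\sqrt T)$ by (7). Hence $|e_t^{(i)}|+|\hat x_t^{(i)}-x_t|=o(X_t)$ for $t>t_0+\log^3T$, and Lemma 2 applies to both paths.

In particular, for $s>t_*$, we have $H_s=o(1)$ and $(I-H_s)^{-1}\hat\epsilon_s^{(i)}=\epsilon_s^{(i)}+o(X_s)$, and the truncation in $D_{\tau,s}$ is inactive. Summing (8) and using (16) gives
$$E_{t,\tau}:=\hat f_t^{(2)}[\tau]-f[\tau]=o(1)(1+a_t-a_\tau),\qquad t_*<\tau\le t\le t_1. \tag{17}$$

*Step 2: bounds for the differences.* The paths agree up to $t_*$. Put
$$N=\max\Big\{|\Delta\beta|,\ \max_{t_*<t\le t_1}e^{-\sigma a_t}|\Delta g_t|\Big\},\qquad N_t=Ne^{\sigma a_t}.$$
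Then $|\Delta x_t|\le C|\Delta\beta|X_t$, and (9) gives
$$\Delta e=\hat\Theta^{(2)}\Delta e-\hat x^{(1)}\Delta g-\Delta x\,g^{(2)} .$$
Exponential stability yields
$$|\Delta e_t|+|\Delta\hat x_t|\le CN_tX_t,\qquad \Delta e_t=-\big(\{I-\Theta(u_0,B)\}^{-1}x\Delta g\big)_t+o(N_tX_t). \tag{18}$$
By typicality, $\sum_{t_*<\tau\le t}\ell_\tau(1+a_t-a_\tau)X_\tau^4N_\tau\le CN_t$. We use this to sum the error terms below.

*Step 3: the normal equations.* Subtracting the normal equations of the two filters gives the exact identity
$$\Delta g_t=\sum_{t_*<\tau\le t}k_t^{(1)}(t,\tau)\Big\{\hat x_\tau^{(1)\prime}(\Delta w_\tau-\Delta\hat x_\tau E_{t,\tau})+\Delta\hat x_\tau'(w_\tau^{(2)}-\hat x_\tau^{(2)}E_{t,\tau})\Big\}.$$
By Step 1 and (18), the expression in braces equals $Y_\tau+o(1)(1+a_t-a_\tau)N_\tau X_\tau^2$, where
$$Y_\tau=x_\tau'(\Delta\epsilon+\Theta\Delta e)_\tau+\Delta\hat x_\tau'\epsilon_\tau,\qquad |Y_\tau|\le CN_\tau X_\tau^2 .$$
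Now replace the kernel by its limit. For $a_t-a_\tau\le\bar a$, use (11) and the Cauchy–Schwarz inequality. The remaining terms contribute $O(N_t/\bar a)$. Since $\bar a$ is arbitrary,
$$\Delta g_t=\sum_{t_*<\tau\le t}\ell_\tau\Gamma(a_t-a_\tau)R^{-1}Y_\tau+o(N_t). \tag{19}$$

*Step 4: averaging.* A block has clock length $o(1)$, and $\Gamma$ is bounded and Lipschitz. So (19) shows that $\Delta g$ varies by $o(N_t)$ over two adjacent blocks. We may therefore treat $\Delta g$ as constant in (18) when averaging over a block. Lags reaching beyond the preceding block are negligible by geometric decay.

Discard the boundedly many blocks next to $a=0$ and $a=1$, and any incomplete last block. Together they contribute $o(N_t)$ to (19).

On every other block, $\Delta\hat x_\tau$ is, up to $o(N_\tau X_\tau)$, a time-invariant linear filter of $x_{\tau-1},x_{\tau-2},\dots$, with geometrically decaying coefficients of size $O(N_\tau)$. These regressors are uncorrelated with $\epsilon_\tau$. By typicality, $\Delta\hat x_\tau'\epsilon_\tau$ averages to $o(N_\tau)$.

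Since $\Theta(I-\Theta)^{-1}=(I-\Theta)^{-1}-I$, the block average of $R^{-1}Y_\tau$ is
$$(I-M)\Delta g_\tau+\Delta\beta\,v\,1\{a_\tau\le1\}+o(N_\tau).$$

Define $G(a)=\Delta g_t$ on $(a_{t-1},a_t]$ for $t_*<t\le t_1$, and $G=0$ elsewhere. Let $F=\Delta\beta\,v1_{(0,1]}$, and extend $\Gamma$ by zero to $a<0$. Inserting the block averages in (19) gives
$$G-\Gamma*\{(I-M)G\}=\Gamma*F+\mathcal D,\qquad \sup_ae^{-\sigma a}|\mathcal D(a)|=o(N), \tag{20}$$
with $\mathcal D=0$ for $a\le0$. For $a>a_{t_1}$, the bound on $\mathcal D$ follows from (15), since $|G|\le2\delta$ and $N\ge\sqrt{\ell_*}/\log T$.

*Step 5: contradiction.* Wiener's lemma states that, for a matrix kernel $A\in L^1(\mathbb R)$, the operator $G\mapsto G-A*G$ has a bounded inverse on $L^\infty$ if its Fourier symbol is everywhere nonsingular. By (14), it applies to $A(a)=e^{-\sigma a}\Gamma(a)(I-M)$. So (20) gives $N\le C|\Delta\beta|+o(N)$, and hence $N=O(|\Delta\beta|)$.

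Take Laplace transforms in (20) at $\zeta_0$ and multiply by $\xi'$. The left side vanishes, because $(1-\nu)\tilde\Gamma(\zeta_0)=1$. Since $\operatorname{Re}\zeta_0>\sigma$, we have $\tilde{\mathcal D}(\zeta_0)=o(N)$. Thus
$$0=\Delta\beta\,\frac{\xi'v}{1-\nu}\,\frac{1-e^{-\zeta_0}}{\zeta_0}+o(|\Delta\beta|).$$
The coefficient of $\Delta\beta$ is a nonzero constant, which is a contradiction. ∎

**Proof of Proposition 2(i) and of the first claim of Proposition 3.** Lemma 3 holds along every sequence. Its conclusion therefore holds for some fixed $\delta>0$, all large $T$, and all windows in a fixed neighbourhood of $u_0$.

Fix an integer $m$ and put $\beta_i=i\sqrt{\ell_*}/\log T$ for $1\le i\le m$. On the typical event, the events $\{\epsilon^{\beta_i}\in\mathcal E(\mathcal I,\delta)\}$ are pairwise disjoint.

The map $\epsilon\mapsto\epsilon^\beta$ is linear and unit lower triangular. The Kullback–Leibler divergence of the law of $\epsilon^\beta$ from that of $\epsilon$ is therefore
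$$\frac{\beta^2}2\sum_{0<a_t\le1}E|\Sigma^{-1/2}x_tv|^2\le C\beta^2/\ell_* .$$
By Pinsker's inequality, each of the $m$ events has probability $P\{\epsilon\in\mathcal E(\mathcal I,\delta)\}+o(1)$. So this probability is at most $1/m+o(1)$. Since $m$ is arbitrary and (16) has probability tending to one, both claims follow. ∎

**Proof of Proposition 2(ii).** We may decrease $\eta$, so it suffices to take $c=4\eta$. Suppose that the path is typical and $\sum_t|e_t|^2\le T^{1-4\eta}$.

Divide $T\mathcal U$ into intervals of length $2T^\eta/b$. Their number is of order $KT^{-\eta}$, and all but $KT^{-2\eta}$ of them satisfy $\sum|e_t|^2\le T^{-2\eta}/b$. We show that $g_t=o(1)$ on the second half of each such interval.

Lemma 1 applies there with both lengths $L=T^{-\eta}/b$ and $L'=T^{-\eta/2}/b$. Using $L'$, we obtain $|k_{s-1}(\tau,s)|\le C/L'$ for $|\tau-s|\le L$. By (8), for $t-L<\tau\le t$,
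$$\big|\hat f_t[\tau]-\hat f_\tau[\tau]\big|\le\frac C{L'}\sum_{t-L<s\le t}|\hat x_s||\hat\epsilon_s|=O(L/L')=o(1).$$
By (9), $\sum_{t-L<\tau\le t}|\hat x_\tau g_\tau|^2=o(L)$. Hence $h=\hat f_t-f[t]\in V$ satisfies $\sum_{t-L<\tau\le t}|\hat x_\tau h[\tau]|^2=o(L)$. Also $\|h\|=O(T)$ by (7). Lemma 1 gives $g_t=h[t]=o(1)$.

By part (i), the expected fraction of second halves on which $\max|g_t|\le\delta$ tends to zero. Markov's inequality proves (ii).

For the adaptive version, take $\Sigma=I$ and add the condition $\max_{\mathcal I}\|\hat\Sigma_t-I\|\le\delta$ to $\mathcal E(\mathcal I,\delta)$. On typical paths it follows from $\sum_t|e_t|^2\le T^{1-4\eta}$.

The condition gives $\sum_{\tau\le t_1}|\hat\epsilon_\tau|^2=O(T)$. The starting matrix gives $\|\hat\Sigma_\tau^{-1}\|=O(T)$ for all $\tau$, and so $\|\hat f_t\|=O(T)$. On $\mathcal I$ the weights are predictable and equal to $I+o(1)$. Thus (13) and the arguments that follow it remain valid.

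The identity in Step 3 acquires one extra term, which contains $\Delta\hat\Sigma_{\tau-1}^{-1}$. By (18),
$$\|\Delta\hat\Sigma_{\tau-1}^{-1}\|\le\frac CT\sum_{t_*<s<\tau}N_sX_s^2=O\Big(\frac{N_\tau}{T\ell}\Big)=o(N_\tau).$$
The extra term is therefore absorbed in the error of Step 3. ∎

**Proof of the second claim of Proposition 3.** We first show that $\kappa_K\le6K$. Kalai et al. (2010) proved that a nontrivial linear combination of $m$ Gaussian densities with distinct variances has at most $2(m-1)$ real zeros.

A function $h$ in the Mexican hat span is a constant plus a combination of $K-1$ second derivatives of Gaussian densities. Suppose that it vanishes to exact order $\kappa$ at $0$. Reduce all the variances by a small $\varepsilon>0$, and call the result $h_\varepsilon$. Then $\partial_\varepsilon h_\varepsilon=-\frac12h_\varepsilon''$. By Taylor expansion, $\varepsilon^{-\kappa/2}h_\varepsilon(\sqrt\varepsilon\,u)$ tends to a nonzero multiple of the Hermite polynomial of degree $\kappa$. So $h_\varepsilon$ has at least $\kappa$ sign changes.

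Replace the second derivatives by close second differences, replace the constant by a very wide Gaussian, and perturb the variances to make them distinct. The sign changes persist, and at most $3K$ Gaussians are used. Hence $\kappa\le6K$.

Let $m_K=\sum_i(2\kappa_i+1)\ge K^2$. Since $\kappa_K/m_K\to0$, the product in (4), evaluated at $m_K\zeta$, tends to $e^{-1/\zeta}$ locally uniformly in $\operatorname{Re}\zeta>0$ as $J\to\infty$. By Hurwitz's theorem, (4) has a root $m_K(\zeta_0+o(1))$, where $\zeta_0$ solves (6). Its real part exceeds $6K$ for large $J$. ∎

### A.5 Proof of Theorem 1

Jackson's theorem gives $f^\circ\in V$ with $\sup|f-f^\circ|=O(K^{-\alpha})$. Then $Q_T=O(Tr_T)$. Since $\alpha>1/2$, we have $KQ_T\le T^{1-2c}$ for some $c>0$. Part (i) follows from Proposition 1.

For (ii), write $W=W^{(1)}$. On the eigenspace of $W$ with eigenvalue $\mu$, $\Theta(u,z)$ acts as a scalar $\theta_\mu(u,z)$ that is affine in $\mu$. Since $\rho>1$, convexity and continuity give $u_0\in(0,1)$, a frequency $\omega$ and an extreme eigenvalue $\mu_1$ with $|\theta_{\mu_1}(u_0,e^{-i\omega})|>1$. Hence
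$$\nu_*=\{1-\theta_{\mu_1}(u_0,e^{-i\omega})\}^{-1}$$
is nonzero and has real part below $1/2$.

Let $\mu_2$ be the other extreme eigenvalue. Let $\varsigma$ be affine with $\varsigma(\mu_1)=1$ and $\varsigma(\mu_2)\in(0,1)$. For $0<r<1$ take
$$\Phi(z)=\varsigma(W)(2r\cos\omega\,z-r^2z^2),$$
and let $\phi_\mu(z)$ denote its action on the eigenspace of $\mu$. The stability region of an AR(2) is convex and has the origin in its interior. So A.1 holds, and the modes $\mu\ne\mu_1$ remain uniformly stable as $r\to1$.

Fix $\varsigma(\mu_2)$ close to $1$. For $r$ close to $1$, the zeros of $1-\phi_{\mu_1}$ and $1-\phi_{\mu_2}$ are then so near the unit circle that none is a moving average zero, for any $u$.

A null vector of $R(u)$ gives polynomials $\bar\phi_\mu$ and $\bar\theta_\mu$, affine in $\mu$, with
$$\bar\phi_\mu(1-\theta_\mu)=\bar\theta_\mu(1-\phi_\mu),\qquad \bar\phi_\mu(0)=0,\qquad \deg\bar\phi_\mu\le2 .$$
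At $\mu_1$ and $\mu_2$, the quadratic $1-\phi_\mu$ must divide $\bar\phi_\mu$. This forces $\bar\phi_\mu=\bar\theta_\mu=0$ at both eigenvalues, so the null vector is zero. Thus A.2 holds.

In the model frozen at $u_0$, let $\mathcal X$ be the complex span of the $d$ regressor processes, with the covariance inner product. The matrix $M(u_0)$ represents the compression of $\{I-\Theta(u_0,B)\}^{-1}$ to $\mathcal X$. In an orthonormal basis it is therefore bounded uniformly in $r$.

The process $Z_{t-1}-re^{-i\omega}Z_{t-2}$ belongs to $\mathcal X$. On the mode $\mu_1$ its transfer function is
$$\frac{z\{1-\theta_{\mu_1}(u_0,z)\}}{1-re^{i\omega}z},$$
and on the other modes its transfer function stays bounded. As $r\to1$, its normalized spectral measure concentrates at $(\mu_1,e^{-i\omega})$. It is thus an approximate eigenvector of the compression, with eigenvalue $\nu_*$.

Since $d$ is fixed and the matrices are bounded, some eigenvalue of $M(u_0)$ tends to $\nu_*$. So $u_0$ is unstable for $r$ close to $1$. ∎

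### A.6 Proof of Proposition 4

Let $\Psi$ be the operator $(I-\Theta)^{-1}$ truncated after lag $r$. Applying it to (2) gives
$$\Psi(I-\Phi)Z=\Psi(I-\Theta)\epsilon .$$
This is a tvSTARMA equation with the orders and weights of the first filter, and with the same innovations. Its moving average operator $I-\Psi(I-\Theta)$ has norm $O(\varrho_0^r)$, which is at most $1/2$ for large $r$.

Its coefficient curves are fixed polynomials in finitely many shifts $f(\cdot-i/T)$. They are therefore uniformly Hölder of order $\alpha$, and can be approximated in the Shannon space within $O(K^{-\alpha})$. Proposition 1(i) needs no identifiability. It gives $\sum_tE|e_t^\#|^2=O(Tr_T)$ for the residual errors $e_t^\#$ of the first filter.

For the second filter, (10) holds with $r_t=(\Theta^\circ e^\#)_t+x_t(f-f^\circ)[t]$. Now $\sum_tE|r_t|^2=O(Tr_T)$, with no condition on $\rho$. Also $\sum_t|\hat x_t-x_t|^2\le C\sum_t|e_t^\#|^2$. The rest of Appendix A.2 applies unchanged and gives (5). ∎
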